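# De-biasing Beyond the Product Rate with Nonnegative Complier Weights: Exact Orders for Instruments with Independent Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

De-biased machine learning estimates complier parameters with a bias bounded by the product of two nuisance errors. Higher-order moments can have smaller bias, but they may weight some compliers negatively. We determine when smaller bias and nonnegative weights are compatible. The model has a binary treatment, monotone compliance, and bounded outcomes with heterogeneous effects. The instrument is an unknown function of covariates plus independent noise with a smooth, positive, bounded density $f$. Black-box learners estimate that function with small $L_q$ error $r$, and the outcome and treatment regressions with $L_2$ error $s$.

We attach to $f$ an order $k(f)\in\{1,2,\dots,\infty\}$. When it is finite and $q\ge 2k(f)$, the minimax risk of estimating some nonnegatively weighted average of complier effects is of order $n^{-1/2}+sr^{k(f)}$, up to an additive $r^q$, under a small fixed lower bound on instrument strength. The order equals one exactly when $f$ is log-concave. It is infinite whenever $f$ has a tail heavier than exponential, and then any polynomial rate for $r$, with $q$ large enough, permits root-$n$ estimation with no outcome regression. Our estimator learns its $\kappa$-weights without knowing $f$. Its complier weights depend on the nuisance error. For a smooth weighting fixed in advance, we show that no such $f$ beats the product rate.

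## 1 Introduction

An instrumental variable estimate has a causal meaning under heterogeneous effects when it averages those effects over compliers with nonnegative weights [12, 4]. Otherwise it can be negative although the treatment helps everyone. When the instrument is valid only given many covariates, the analyst must also learn nuisance functions, and their errors bias the estimate. Singh and Sun [21] address both concerns for a binary instrument. They recognize the $\kappa$-weight of [1] as a de-biasing term, learn it directly, and obtain normal inference when the product of two nuisance errors is $o(n^{-1/2})$.

Many instruments are continuous. A platform may offer a discount $Z$ equal to a complicated function of user history $X$ plus an independent shock. The discount changes enrollment $D$, which changes engagement $Y$. Such instruments hold out a promise that binary ones do not. In the partially linear model, non-Gaussian noise yields higher-order orthogonal moments that beat the product rate [17, 13].

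Those moments use a non-monotone function of the residual as an instrument, so their complier weights need not be nonnegative. We ask how small the bias of any procedure can be if it must retain a complier interpretation.

The answer depends on the noise density $f$ through one integer:
$$
k(f)=\inf\Big\{k\ge1:\ \sum_{j=1}^k c_j\,\frac{f^{(j)}}{f}\ \text{ is nondecreasing for some } c\in\mathbb R^k\setminus\{0\}\Big\},\qquad \inf\emptyset=\infty. \tag{1}
$$

We make four contributions. All assume bounded outcomes, a binary treatment that is monotone in the instrument, and additive independent instrument noise with a smooth, positive, bounded density.

First, a moment with positive complier weights and bias of order $k$ in the instrument error exists if and only if $k\le k(f)$. We show that $k(f)=1$ exactly for log-concave $f$, that $k(f)=\infty$ if a tail is heavier than exponential, and that arbitrarily large finite values occur.

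Second, we learn such a moment from estimated residuals without knowing $f$. We prove a risk bound and, under rate and variance conditions, asymptotic normality. The same weights serve treatment effects, complier characteristics, and counterfactual distributions.

Third, we prove a lower bound for all procedures. For finite $k(f)$, small $L_q$ instrument error $r$ with $q\ge2k(f)$, $L_2$ regression error $s$, and a small fixed bound on instrument strength, the minimax risk is of order $n^{-1/2}+sr^{k(f)}$, up to an additive $r^q$. The barrier that is specific to Gaussian noise in the partially linear model therefore extends to every log-concave density in our model, and to no other.

Fourth, we identify what the faster rates cost. Our complier weights vary with the learners. For a smooth weighting prescribed in advance, the product rate is a lower bound for every $f$.

Section 2 reviews the literature and Section 3 states the model. Section 4 characterizes the attainable moments. Sections 5 and 6 give the estimator and its guarantees, and Section 7 gives the lower bounds. Section 8 concludes. All proofs are in the appendix.

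## 2 Related Work

De-biased machine learning (DML) and its automatic variant rest on a product rate condition [6, 7], which [21] carries over to complier parameters. We work in the structure-agnostic framework of [3], where only the accuracy of the learners is known. In that framework the product rate is optimal for average effects of a binary treatment [14].

The closest work is [17] and [13], on the partially linear model. Mackey, Syrgkanis and Zadik [17] construct second-order orthogonal moments exactly when the treatment noise is not Gaussian. Jin, Mackey and Syrgkanis [13] show that DML is essentially optimal for Gaussian noise. For independent non-Gaussian noise they obtain higher orders from cumulants. We borrow their insight that orthogonality conditions can be computed from estimated residuals.

Read as a reduced form, their model makes the outcome linear in the instrument. We drop linearity, which changes the answer. Logistic noise permits higher orders in their model and none in ours.

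Other routes past the product rate use other resources, such as higher-order influence functions [19], moment-condition models for the nuisance [5], or access to the learner's function class [10, 9].

The representation of an instrumental variable estimand as a weighted average of marginal effects is classical [12, 2, 11], and we use the threshold formulation of [15]. Nonnegative weights are taken as a minimal causal requirement in [4]. Identification from non-Gaussianity is shown to be fragile under nonlinearity in [16]. The drift of the estimand under a learned instrument is studied in [22]. To our knowledge, none of these works relates the sign of the weights to the attainable order of de-biasing.

## 3 Problem Setting and Definitions

We observe $2n$ independent copies of $(Y,D,Z,X)$. Let $Y^{(0)},Y^{(1)}$ be potential outcomes, and let $T\in[-\infty,\infty]$ be the instrument value at which an individual takes up treatment.

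**Assumption 1** (Identification).

1. Independence: $Z=g_0(X)+\eta$, with $\eta$ independent of $(X,T,Y^{(0)},Y^{(1)})$.
2. Exclusion: $Y=Y^{(D)}$.
3. Overlap: $\eta$ has a bounded, strictly positive, infinitely differentiable density $f$.
4. Monotonicity: $D=1\{Z\ge T\}$.

Compliers have finite $T$. Always-takers have $T=-\infty$ and never-takers have $T=\infty$. No moments of $\eta$ are required, so $g_0$ may be a conditional median.

Let $F$ be the distribution function of $\eta$, and put $\Lambda=F(1-F)$. Then $\Lambda(T-g_0(X))=\operatorname{var}(D\mid T,X)$ measures how much the instrument randomizes an individual's treatment.

**Assumption 2** (Strength). $\mathbb E\,\Lambda(T-g_0(X))\ge\omega>0$.

Let $V=v(Y,D,X)$ for a known $v$ with $|v|\le1$. Write $V^{(d)}=v(Y^{(d)},d,X)$ and $\Delta=V^{(1)}-V^{(0)}$.

**Definition 1** (Complier parameters). A complier weighting is a bounded function $\Omega(T,X)\ge0$ that vanishes at $T=\pm\infty$ and has positive mean. Its parameter is
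$$
\theta(\Omega)=\mathbb E[\Omega\Delta]/\mathbb E[\Omega].
$$
The set of all such values under the law $P$ is denoted $\Theta(P)$.

The choice $v=y$ gives a weighted local average treatment effect, and $v=d\varphi(x)$ gives a complier characteristic. The choices $v=d\,1\{y\le y_0\}$ and $v=(d-1)1\{y\le y_0\}$ give the two counterfactual distribution functions. If $\mathbb E[\Delta\mid T,X]$ is constant among compliers, then $\Theta(P)$ is a single point.

Let $\gamma_0^V(X)=\mathbb E[V\mid X]$ and $\gamma_0^D(X)=\mathbb E[D\mid X]$. Learners $\hat g,\hat\gamma^V,\hat\gamma^D$ are trained on separate data, and we treat them as fixed. Define
$$
\delta(X)=g_0(X)-\hat g(X),\qquad R=Z-\hat g(X)=\eta+\delta(X),
$$
together with $\tilde V=V-\hat\gamma^V(X)$ and $\tilde D=D-\hat\gamma^D(X)$.

**Assumption 3** (Learners). The functions $\hat\gamma^V,\hat\gamma^D$ take values in $[-1,1]$. For some $q\in[2,\infty)$ and $r,s\in[0,1]$,
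$$
\|\delta\|_q\le r,\qquad \|\hat\gamma^V-\gamma_0^V\|_2\le s,\qquad \|\hat\gamma^D-\gamma_0^D\|_2\le s .
$$

An analyst who runs no regression can take $\hat\gamma=0$ and $s=1$.

## 4 Learning Problem

### 4.1 Weights and Bias

A function $\alpha$ of the residual gives $\kappa$-weights $\alpha(R)D$ and $\alpha(R)(D-1)$, analogous to those of [1, 21]. Define
$$
e_\alpha(a)=\mathbb E\,\alpha(\eta+a),\qquad w_\alpha(t,a)=\operatorname{cov}\big(\alpha(\eta+a),\,1\{\eta+a\ge t\}\big),\qquad w_\alpha(t)=w_\alpha(t,0).
$$

**Proposition 1** (Decomposition). Suppose Assumption 1 holds and $\alpha$ is bounded. Put $\Omega_\alpha=w_\alpha(T-\hat g(X),\delta(X))$. Then
$$
\operatorname{cov}(\alpha(R),\tilde V)=\mathbb E[\Omega_\alpha\Delta]+\operatorname{cov}\big(e_\alpha(\delta(X)),\ \gamma_0^V(X)-\hat\gamma^V(X)\big). \tag{2}
$$
The same identity holds for $D$, with $\Delta=1$.

Thus $w_\alpha$ determines which compliers count, and $e_\alpha$ determines the bias.

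**Definition 2.** The function $\alpha$ is *positive* if $w_\alpha(t)>0$ for all $t\in\mathbb R$. It has *order* $k$ if $\mathbb E\,\alpha^{(j)}(\eta)=0$ for $1\le j\le k-1$.

If $\alpha$ has order $k$ and bounded derivatives, and $q\ge2k$, then the last term of (2) is $O(sr^k)$. A smooth increasing $\alpha$ is positive and gives the product rate. It cannot have order two, because $\mathbb E\alpha'(\eta)>0$.

### 4.2 Example: Logistic and Cauchy Noise

For standard logistic noise, integration by parts gives $\mathbb E\alpha'(\eta)=2\int w_\alpha f$. Order two therefore forces the complier weights to average to zero.

For standard Cauchy noise, take $\alpha(z)=-\sin\{2\pi kF(z)\}$. Direct integration gives
$$
w_\alpha(t)=\frac{\sin^2\{\pi kF(t)\}}{\pi k}\ge0 .
$$
The function $e^{2\pi iF(z)}=(z-i)/(z+i)$ extends to a bounded analytic function on the upper half-plane. The Poisson formula then gives
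$$
e_\alpha(a)=-\operatorname{Im}\Big(\frac{a}{a+2i}\Big)^k,\qquad\text{so that}\qquad |e_\alpha(a)|\le|a/2|^k .
$$
Here nonnegative weights coexist with every order.

### 4.3 Attainable Orders

**Theorem 1** (Positive moments). Let $f$ be as in Assumption 1, and let $k$ be a positive integer.

1. If $k\le k(f)$, there is a positive $\alpha$ of order $k$ that is smooth and has compactly supported derivative.
2. If $k>k(f)$, no $\alpha\in C^k$ whose derivatives grow at most polynomially is both positive and of order $k$.
3. If $f$ is strictly log-concave, then $w_\alpha$ takes both signs for every nonconstant $\alpha\in C^2$ of order two whose derivatives grow at most polynomially.

Parts 2 and 3 cover polynomial functions of the residual, such as those used in [17, 13].

**Theorem 2** (Values of the order). Let $f$ be as in Assumption 1.

1. $k(f)=1$ if and only if $f$ is log-concave.
2. If $\mathbb E e^{t|\eta|}=\infty$ for all $t>0$, then $k(f)=\infty$.
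3. Let $f_a$ be the equal mixture of $\mathcal N(-a,1)$ and $\mathcal N(a,1)$, with $a>0$. Then $k(f_a)\le48a^2+2$, and $k(f_a)\to\infty$ as $a\to\infty$.

Gaussian, logistic, and Gumbel noise have order one. Every Student distribution has infinite order.

## 5 Algorithm

Both requirements in Definition 2 are linear in $\alpha$, and both have sample analogues. We can therefore learn $\alpha$ without estimating $f$.

Split the sample into halves $I_1,I_2$, and let $\mathbb E_n$ denote the average over $I_1$. Define the norm
$$
|\alpha|_k=\max_{0\le j\le k}\sup|\alpha^{(j)}|+\max_{1\le j\le k}\int|\alpha^{(j)}| .
$$
We say that $\alpha$ has *margin* $\epsilon\ge0$ if, for some $M>0$,
$$
\mathbb E_n[\alpha(R)1\{R\ge t\}]\ge\epsilon\ \text{ for }|t|\le M,\qquad \operatorname{sign}(z)\,\alpha(z)\ge\epsilon\ \text{ for }|z|\ge M. \tag{3}
$$
Let $b=b_n$ be a finite dictionary of $C^k$ functions with compactly supported derivatives.

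**Algorithm 1** (Higher-order $\kappa$-weight).

1. Call $\alpha=\rho'b$ feasible if $|\alpha|_k\le1$ and $\mathbb E_n\alpha^{(j)}(R)=0$ for $0\le j\le k-1$.
2. Let $\hat\epsilon_k$ be the supremum of the margins of feasible functions.
3. Return a feasible $\hat\alpha$, chosen measurably, with margin at least $\hat\epsilon_k/2$.

For each $M$ this is a convex program. It uses neither $Y$ nor $D$.

**Algorithm 2** (Complier parameter). Let $\widehat{\operatorname{cov}}$ and bars denote sample covariances and means over $I_2$.

1. Set $\hat\theta=\widehat{\operatorname{cov}}(\hat\alpha(R),\tilde V)/\widehat{\operatorname{cov}}(\hat\alpha(R),\tilde D)$, truncated to $[-3,3]$. Set $\hat\theta=0$ if the denominator vanishes.
2. With $\hat U=\tilde V-\hat\theta\tilde D$, set
$$
\hat\sigma^2=\frac{n^{-1}\sum_{i\in I_2}\{\hat\alpha(R_i)-\bar\alpha\}^2(\hat U_i-\bar U)^2}{\widehat{\operatorname{cov}}(\hat\alpha(R),\tilde D)^2}.
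$$

## 6 Consistency and Asymptotic Normality

**Assumption 4** (Dictionary). For each smooth $\psi$ with compactly supported derivative, $\inf_\rho|\psi-\rho'b_n|_k\to0$.

Splines of degree $k+1$ qualify if they have equally spaced knots, shrinking mesh and growing range, and are constant beyond each end of the range. The size of the dictionary needs no upper bound.

Constants in this section depend only on $f,k,q,\omega$ and the dictionary sequence. Population moments involving $\hat\alpha$ are conditional on $I_1$.

### 6.1 Stage 1

Let $\zeta_n$ be the Kolmogorov distance between the empirical law of $R$ on $I_1$ and its population law. By [18], $\mathbb P(\zeta_n>x)\le2e^{-2nx^2}$ for all $x>0$.

**Theorem 3** (Learned weights). Suppose Assumptions 1, 3 and 4 hold with $q\ge2k$. There are positive constants $c,C,n_0$ with the following properties.

1. Let $k\le k(f)$ and $n\ge n_0$. On the event $\zeta_n+r\le c$, we have $\hat\epsilon_k\ge c$ and
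$$
\operatorname{sd}\{e_{\hat\alpha}(\delta(X))\}\le C(r^k+r\zeta_n).
$$
On the same event $|\Omega_{\hat\alpha}|\le\Lambda(T-g_0(X))$, and
$$
\Omega_{\hat\alpha}\ge c\,\Lambda(T-g_0(X))\quad\text{whenever }|\delta(X)|\le c .
$$
2. If $k>k(f)$, then $\hat\epsilon_k\le C(\zeta_n+r)$.

Outside a set of probability $O(r^q)$, each individual is thus weighted by their own treatment variance, up to constant factors. The margin also reveals which orders are attainable.

**Corollary 1** (Selecting the order). Fix $K$, and suppose the assumptions of Theorem 3 hold with $k=K$. Let $\hat k$ be the largest $k\le K$ with $\hat\epsilon_k\ge1/\log n$, or $1$ if there is none. If $r\log n\to0$, then $\hat k=\min\{K,k(f)\}$ with probability approaching one.

### 6.2 Stage 2

Put $\Omega_+=\max(\Omega_{\hat\alpha},0)$ and $\theta_n=\theta(\Omega_+)$. If $\mathbb E\Omega_+=0$, use the weighting $\Lambda(T-g_0(X))$ instead. In either case $\theta_n\in\Theta(P)$.

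With $U=\tilde V-\theta_n\tilde D$, define
$$
\sigma_n^2=\operatorname{var}\big[\{\hat\alpha(R)-\mathbb E\hat\alpha(R)\}(U-\mathbb EU)\big]\big/(\mathbb E\Omega_+)^2 .
$$

**Theorem 4** (Risk and normality). Suppose Assumptions 1–4 hold, with $k\le k(f)$ and $q\ge2k$. There are $r_0,C>0$ such that, for $r\le r_0$,
$$
\mathbb E|\hat\theta-\theta_n|\le C\big(n^{-1/2}+sr^k+r^q\big).
$$
Suppose also that $\sqrt n\,(sr^k+r^q)\to0$ and $1/\sigma_n=O_p(1)$. Then
$$
\sqrt n\,(\hat\theta-\theta_n)/\hat\sigma\ \overset{d}{\to}\ \mathcal N(0,1).
$$

The Wald interval therefore covers a member of $\Theta(P)$ with asymptotic probability at least its nominal level. It gives valid tests of no effect, of a specified constant effect, and of the hypothesis that no complier is harmed.

Suppose $f$ has a tail heavier than exponential. If $\hat g$ converges at any rate $n^{-d}$ in $L_{2k}$ for some $k>1/(2d)$, the rate condition holds with $\hat\gamma=0$.

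## 7 Optimality

Take $V=Y$ with $|Y^{(d)}|\le1$, and let the covariate space contain $[0,1]$. Let $\mathcal M$ be the set of triples $(P,\hat g,\hat\gamma)$ satisfying Assumptions 1–3 for given $(f,\omega,q,r,s)$. Define
$$
\mathcal R_n=\inf_{\tilde\theta}\ \sup_{(P,\hat g,\hat\gamma)\in\mathcal M}\ \mathbb E\,\operatorname{dist}\big(\tilde\theta,\Theta(P)\big).
$$
The procedure $\tilde\theta$ may use the data, the learners, and all of $(f,\omega,q,r,s)$. It need only come close to *some* complier parameter. A lower bound on $\mathcal R_n$ therefore applies to every choice of nonnegative weights.

**Theorem 5** (Minimax rate). Let $k(f)<\infty$ and $q\ge2k(f)$. There is $\omega_0(f)>0$ such that each $\omega\in(0,\omega_0]$ has positive constants $r_0,c,C$ for which
$$
c\big(n^{-1/2}+sr^{k(f)}\big)\ \le\ \mathcal R_n\ \le\ C\big(n^{-1/2}+sr^{k(f)}+r^q\big)
$$
for all $n\ge1$, $r\le r_0$ and $s\in[0,1]$.

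The bounds match whenever $r^q\le n^{-1/2}$ or $s\ge r^{q-k(f)}$.

The lower bound compares two populations. In the first, treatment affects nobody, but outcomes are associated with the error $\delta(X)$. In the second, nobody is harmed and every group of compliers gains at least $c\,sr^{k(f)}$ on average. Both produce the same law of $(Y,D,Z)$.

The difficulty is to make the spurious reduced form exactly monotone, since a Taylor approximation controls neither the tails nor the flat points. We do this by giving $\delta(X)$ a log-concave law, which preserves monotonicity under conditioning [8].

**Corollary 2** (Rate condition). In Theorem 5, let $r=n^{-d_g}$ and $s=n^{-d_\gamma}$, with $d_g>0$, $d_\gamma\ge0$ and $qd_g\ge1/2$. Then $\mathcal R_n=O(n^{-1/2})$ if and only if
$$
k(f)\,d_g+d_\gamma\ge\tfrac12 .
$$

This is the product condition exactly when $f$ is log-concave. With equal rates, the familiar exponent $1/4$ becomes $1/\{2k(f)+2\}$.

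The weights behind $\theta_n$ depend on the learners. The last result shows that prescribing them removes the gain.

**Theorem 6** (Prescribed weights). Let $f$ be as in Assumption 1. Let $w\ge0$ be a nonzero $C^2$ function that tends to zero at $\pm\infty$. There are $\omega_0,r_0,c>0$ such that, for $\omega\le\omega_0$, $r\le r_0$, and all $n,q,s$,
$$
\inf_{\tilde\theta}\ \sup_{\mathcal M}\ \mathbb E\,\big|\tilde\theta-\theta\big(w(T-g_0(X))\big)\big|\ \ge\ c\,rs .
$$
The supremum runs over those triples for which the target is defined.

## 8 Conclusion

For an instrument with smooth, positive, independent additive noise, the order $k(f)$ determines how far de-biasing can go while complier weights stay nonnegative. Log-concave noise stops at the product rate, and a heavy tail permits every finite order. The required weights can be learned from residuals alone.

The results have limits. The faster rates use independence between the noise and the covariates, and we do not treat heteroscedastic instruments. The constants depend on $f$ and are not uniform near the log-concave class. We have not determined whether the term $r^q$ is necessary.

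## A Appendix

### A.1 Identification

**Proof of Proposition 1.** Since $\mathbb E[\alpha(R)\mid X]=e_\alpha(\delta(X))$, the law of total covariance gives
$$
\operatorname{cov}(\alpha(R),\tilde V)=\mathbb E\big[\{\alpha(R)-e_\alpha(\delta)\}V\big]+\operatorname{cov}\big(e_\alpha(\delta),\gamma_0^V-\hat\gamma^V\big).
$$
Substitute $V=V^{(0)}+\Delta\,1\{R\ge T-\hat g(X)\}$ and condition on $(X,T,Y^{(0)},Y^{(1)})$. The term in $V^{(0)}$ has conditional mean zero. The other term has conditional mean $\Omega_\alpha\Delta$. ∎

### A.2 Attainable Orders

The first lemma shows that a monotone combination in (1) forces light tails. This justifies a Stein-type identity, combined with Hoeffding's covariance formula, without any tail condition on the derivatives of $f$.

**Lemma 1.** Suppose $c\ne0$ and $h=\sum_{j=1}^kc_jf^{(j)}/f$ is nondecreasing. Then $h$ is nonconstant, $\mathbb Eh(\eta)=0$, and $\mathbb E[\{1+|h(\eta)|\}e^{t|\eta|}]<\infty$ for some $t>0$. If $\alpha\in C^k$ and its derivatives grow at most polynomially, then
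$$
\sum_{j=1}^k(-1)^jc_j\,\mathbb E\alpha^{(j)}(\eta)=\mathbb E[\alpha(\eta)h(\eta)]=\int w_\alpha\,dh. \tag{4}
$$

**Proof.** Put $G=\sum_jc_jf^{(j-1)}$, so that $G'=hf$. Fix a smooth probability density $\phi$ supported in $(0,1)$. Moving the derivatives onto $\phi$ gives
$$
\Big|\int\phi(u)G(z+u)\,du\Big|\le C\{F(z+1)-F(z)\}. \tag{5}
$$
Because $h$ is monotone, $G$ is monotone near each of $\pm\infty$. By (5), both limits of $G$ are zero. Hence $hf$ is integrable, with integral zero.

If $h$ were constant, then $h=0$ and $G=0$. Taking Fourier transforms would give $\sum_jc_j(i\xi)^{j-1}=0$ for $\xi$ near zero, which contradicts $c\neq0$. So $h$ is nonconstant and takes both signs.

Choose $\epsilon>0$ and $z_0$ with $h\ge\epsilon$ on $[z_0,\infty)$. Let $S=1-F$ and $B(z)=-G(z)=\int_z^\infty hf$. The function $B$ decreases on $[z_0,\infty)$, so (5) yields
$$
\epsilon S(z+1)\le B(z+1)\le C\{S(z)-S(z+1)\},\qquad z\ge z_0 .
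$$
Thus $S(z+1)\le\frac{C}{C+\epsilon}S(z)$, and both $S$ and $B$ decay exponentially. The left tail is treated in the same way.

For compactly supported $\alpha$, the first equality in (4) is integration by parts. In general, multiply $\alpha$ by a smooth cutoff at scale $N$ and let $N\to\infty$. The exponential moment justifies dominated convergence.

For the second equality, use $\mathbb Eh(\eta)=0$ to write
$$
\mathbb E[\alpha h]=\mathbb E\big[\{\alpha(\eta)-\mathbb E\alpha(\eta)\}\{h(\eta)-h(0)\}\big].
$$
Then insert $h(z)-h(0)=\int(1\{t\le z\}-1\{t\le0\})\,dh(t)$ and apply Fubini's theorem. ∎

**Proof of Theorem 1.** *Part 1.* Let $\alpha_0$ be smooth, nondecreasing and nonconstant, with compactly supported derivative and $\mathbb E\alpha_0(\eta)=0$. It is positive, and $\alpha_0(-\infty)<0<\alpha_0(\infty)$. This settles $k=1$.

Let $k\ge2$. For smooth, compactly supported $w\ge0$, put $\alpha_w=-w'/f$. Then $\mathbb E\alpha_w(\eta)=0$ and $w_{\alpha_w}=w$. Integration by parts gives
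$$
\mathbb E\alpha_w^{(j)}(\eta)=(-1)^j\int w\,\big(f^{(j)}/f\big)' .
$$
As $w$ varies, the vectors $(\mathbb E\alpha_w^{(j)}(\eta))_{j=1}^{k-1}$ form a convex cone.

If this cone were not all of $\mathbb R^{k-1}$, it would lie in a closed half-space through the origin. Some nontrivial combination $h=\sum_{j<k}c_jf^{(j)}/f$ would then satisfy $\int wh'\ge0$ for all such $w$. That makes $h$ nondecreasing, which contradicts $k\le k(f)$.

The cone is therefore the whole space. Choose $w$ so that $\alpha_*=\alpha_0+\alpha_w$ has order $k$. Its weight function $w_{\alpha_0}+w$ is strictly positive.

*Part 2.* Apply (4) to a combination $h$ that attains $k(f)\le k-1$. If $\alpha$ has order $k$, then $\int w_\alpha\,dh=0$. This is impossible if $w_\alpha>0$, because $h$ is nonconstant.

*Part 3.* Here $h=-f'/f$ is strictly increasing and $\int w_\alpha\,dh=0$. The function $w_\alpha$ is continuous. It is not identically zero, since $w_\alpha'=-(\alpha-\mathbb E\alpha)f$. So it takes both signs. ∎

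**Proof of Theorem 2.** We have $k(f)=1$ exactly when $f'/f$ is monotone. A positive density on $\mathbb R$ cannot be log-convex, which gives part 1. Part 2 follows from the exponential moment in Lemma 1.

For part 3, let $\pi(z)=1/(1+e^{-2az})$. By the Hermite expansion, the combinations in (1) are exactly the functions
$$
h(z)=\pi(z)Q(z-a)+\{1-\pi(z)\}Q(z+a),
$$
where $Q$ is a nonzero polynomial of degree at most $k$ with mean zero under $\mathcal N(0,1)$.

Take $Q(u)=u^m$, where $m$ is the least odd integer with $m\ge48a^2$. Then $h$ is odd, and
$$
h'=m\pi(z-a)^{m-1}+m(1-\pi)(z+a)^{m-1}-2a\pi(1-\pi)\{(z+a)^m-(z-a)^m\}.
$$
Let $z\ge0$. If $4a(z+a)\le m$, the second term dominates the third, because the braces are at most $2(z+a)^m$.

Otherwise $z-a\ge m/(8a)$ and $2az\ge22a^2$. The braces are at most $2am(z+a)^{m-1}$, so the ratio of the third term to the first is at most
$$
4a^2e^{-2az}\Big(1+\frac{2a}{z-a}\Big)^{m}\le4a^2e^{-6a^2}<1 .
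$$
Hence $h'\ge0$ and $k(f_a)\le m\le48a^2+2$.

Finally, suppose $k(f_a)$ stays bounded along a sequence $a\to\infty$. Normalize the coefficients of the corresponding polynomials, and pass to a subsequence with limit $Q\ne0$ of Gaussian mean zero. For fixed $u$, both $h(a+u)$ and $h(-a+u)$ converge to $Q(u)$. Monotonicity then gives $Q(u)\le Q(u')$ for all $u,u'$. So $Q$ is constant and hence zero, a contradiction. ∎

### A.3 Stage 1

Let $\zeta(a)$ be the Kolmogorov distance between the empirical law of $R$ and the law of $\eta+a$. Then
$$
\zeta(a)\le\zeta_n+\|f\|_\infty(r+|a|). \tag{6}
$$

The means of a right-continuous function under two laws differ by at most its total variation times their Kolmogorov distance. If $|\alpha|_k\le1$, the functions $\alpha^{(j)}$ for $j<k$ and the functions $\alpha\,1\{\cdot\ge t\}$ all have total variation at most one.

**Lemma 2.** Let $\alpha$ be feasible with margin $\epsilon$. Then $|w_\alpha(t,a)|\le\Lambda(t-a)$. If $\epsilon\ge2\zeta(a)$, then also
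$$
w_\alpha(t,a)\ge\{\epsilon-2\zeta(a)\}\,\Lambda(t-a)\quad\text{for all }t .
$$

**Proof.** The covariance $w_\alpha(t,a)$ equals $\Lambda(t-a)$ times a difference of two conditional means of $\alpha$. That difference is at most $\int|\alpha'|\le1$ in absolute value.

Since $\mathbb E_n\alpha(R)=0$, we have $|e_\alpha(a)|\le\zeta(a)$. For $|t|\le M$, the first part of (3) gives $w_\alpha(t,a)\ge\epsilon-2\zeta(a)$. For $t>M$, the second part gives
$$
w_\alpha(t,a)=\mathbb E\big[\{\alpha(\eta+a)-e_\alpha(a)\}1\{\eta+a\ge t\}\big]\ge\{\epsilon-\zeta(a)\}\{1-F(t-a)\}.
$$
For $t<-M$, the complementary event gives $w_\alpha(t,a)\ge\{\epsilon-\zeta(a)\}F(t-a)$. ∎

**Proof of Theorem 3.** *Margin.* Let $k\le k(f)$, and take $\alpha_*$ from the proof of Theorem 1, with $\alpha_*=\alpha_0$ if $k=1$. It satisfies $\mathbb E\alpha_*^{(j)}(\eta)=0$ for $0\le j<k$. Choose $M$ beyond the support of $\alpha_*'$. Since $w_{\alpha_*}$ is continuous and positive, $\alpha_*$ satisfies (3) under the law of $\eta$ with some margin $2\epsilon_*>0$.

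The cone in that proof is the whole space. So there are smooth functions $\psi_0=1,\psi_1,\dots,\psi_{k-1}$, with compactly supported derivatives, such that
$$
\mathbb E\psi_l^{(j)}(\eta)=1\{j=l\},\qquad 0\le j,l<k .
$$
Approximate $\alpha_*$ and the $\psi_l$ in the dictionary by $\tilde\alpha$ and $\tilde\psi_l$, with errors at most $\iota_n\to0$ in $|\cdot|_k$. Put $x=\iota_n+\zeta(0)$.

The matrix $(\mathbb E_n\tilde\psi_l^{(j)}(R))_{j,l}$ is within $O(x)$ of the identity, and the vector $(\mathbb E_n\tilde\alpha^{(j)}(R))_j$ is $O(x)$. For small $x$, we can therefore subtract from $\tilde\alpha$ a combination of the $\tilde\psi_l$, with $O(x)$ coefficients, so that all $k$ sample equations hold.

The result is within $O(x)$ of $\alpha_*$. For small $x$ it has margin $\epsilon_*$ and norm at most $2|\alpha_*|_k$. Rescaling shows that
$$
\hat\epsilon_k\ge\epsilon_0:=\epsilon_*/(2|\alpha_*|_k).
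$$

*Weights.* The function $\hat\alpha$ has margin $\epsilon_0/2$. By (6), we can take $c$ so small that $\zeta(a)\le\epsilon_0/8$ whenever $\zeta_n+r\le c$ and $|a|\le c$. Apply Lemma 2 with $t=T-\hat g(X)$ and $a=\delta(X)$, noting that $t-a=T-g_0(X)$.

*Bias.* Write $e=e_{\hat\alpha}$ and $x_j=e^{(j)}(0)$. We have $|e^{(k)}|\le1$. For $j<k$, independence and the sample equations give
$$
|\mathbb Ee^{(j)}(\delta)|=|\mathbb E\hat\alpha^{(j)}(R)|\le\zeta_n .
$$
A Taylor expansion of $e^{(j)}$ at zero now yields
$$
|x_j|\le\zeta_n+r^{k-j}+\sum_{l=1}^{k-1-j}|x_{j+l}|\,r^l .
$$
Downward induction from $j=k-1$ shows that $|x_j|\le C(\zeta_n+r^{k-j})$. Since $\|\delta\|_{2k}\le r$, a second expansion gives
$$
\|e(\delta)-e(0)\|_2\le\sum_{j=1}^{k-1}|x_j|\,r^j+r^k\le C(r\zeta_n+r^k).
$$

*Unattainable orders.* Let $k>k(f)$, and let $h$ attain $k(f)$ with coefficients $c_j$. Suppose $\alpha$ is feasible with margin $\epsilon\ge2\zeta(0)$. Then $|\mathbb E\alpha^{(j)}(\eta)|\le\zeta(0)$ for $j\le k(f)$. By (4) and Lemma 2,
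$$
\zeta(0)\sum_j|c_j|\ \ge\ \int w_\alpha\,dh\ \ge\ \{\epsilon-2\zeta(0)\}\int\Lambda\,dh .
$$
The last integral is positive, so $\epsilon\le C\zeta(0)$. Now apply (6). ∎

Corollary 1 follows from Theorem 3 because $(\zeta_n+r)\log n\to0$ in probability.

### A.4 Stage 2

**Proof of Theorem 4.** Take $r_0\le c/2$, with $c$ from Theorem 3. The event $\zeta_n\le c/2$ fails with exponentially small probability, and $|\hat\theta-\theta_n|\le5$ always. It therefore suffices to work on this event, with $n\ge n_0$, conditionally on $I_1$.

By Theorem 3 and Markov's inequality,
$$
\mathbb E|\Omega_{\hat\alpha}-\Omega_+|\le(r/c)^q,\qquad \mathbb E\Omega_+\ge c\{\omega-(r/c)^q\}\ge c\omega/2,
$$
after decreasing $r_0$. Proposition 1 and the Cauchy–Schwarz inequality then give
$$
\big|\operatorname{cov}(\hat\alpha(R),\tilde V)-\theta_n\mathbb E\Omega_+\big|+\big|\operatorname{cov}(\hat\alpha(R),\tilde D)-\mathbb E\Omega_+\big|\le C(sr^k+sr\zeta_n+r^q). \tag{7}
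$$

Let $E$ be the left side of (7) with sample covariances in place of population ones. All variables are bounded, so this replacement adds $O(n^{-1/2})$ in expectation.

If $E\le\mathbb E\Omega_+/2$, then $|\hat\theta-\theta_n|\le CE$ by the ratio formula. Otherwise the same bound holds because $|\hat\theta-\theta_n|\le5$. Taking expectations and using $\mathbb E\zeta_n=O(n^{-1/2})$ proves the risk bound.

Under the rate condition, $r\to0$ and $\hat\theta-\theta_n=o_p(1)$. Since $|\theta_n|\le2$, truncation is inactive with probability approaching one. In that case
$$
\hat\theta-\theta_n=\widehat{\operatorname{cov}}(\hat\alpha(R),U)\big/\widehat{\operatorname{cov}}(\hat\alpha(R),\tilde D).
$$
The denominator is $\mathbb E\Omega_+ +o_p(1)$. Up to $O_p(1/n)$, the numerator is the average of the bounded, conditionally independent variables
$$
\{\hat\alpha(R_i)-\mathbb E\hat\alpha(R)\}(U_i-\mathbb EU),\qquad i\in I_2 .
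$$
Their common mean is $o_p(n^{-1/2})$ by (7), because $r\zeta_n=o_p(n^{-1/2})$.

The conditional Berry–Esseen theorem gives the normal limit with $\sigma_n$ in place of $\hat\sigma$. Boundedness, Chebyshev's inequality and $\hat\theta-\theta_n=o_p(1)$ give $\hat\sigma^2-\sigma_n^2=o_p(1)$. ∎

### A.5 Lower Bounds

A *latent model* is a law of $(\delta,T,Y^{(0)},Y^{(1)})$, independent of $\eta$, with outcomes in $\{-1,1\}$. In it we set $Z=\delta+\eta$, $D=1\{Z\ge T\}$ and $Y=Y^{(D)}$. Its target, either $\Theta$ or $\theta(w(T-\delta))$, is computed with $\delta$ as the covariate.

The next lemma hides $\delta$ inside $X$, using a device that goes back to [20].

**Lemma 3.** Suppose two latent models have the same law of $(\delta,T)$ and the same law of $(Y,D,Z)$. Suppose both satisfy
$$
\|\delta\|_q\le r,\qquad |\mathbb E[Y\mid\delta]|\le s,\qquad \mathbb E\Lambda(T-\delta)\ge2\omega .
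$$
Then the minimax risk over $\mathcal M$ is at least half the distance between their targets.

**Proof.** First modify both models. With probability $1/2$, keep $\delta$ but replace the individual by a noncomplier whose outcome is a fair sign. Make this noncomplier an always-taker with probability $1-\mathbb P(D=1\mid\delta)$, computed in the original model, and a never-taker otherwise.

The modification is the same in both models, and it leaves the targets unchanged. Afterwards $\mathbb E[D\mid\delta]=1/2$, $|\mathbb E[Y\mid\delta]|\le s$, and the strength is at least $\omega$.

Let $X$ be uniform on $[0,1]$, and divide this interval into $N$ equal cells. Let $Q$ be the quantile function of $\delta$. For $\xi\in[0,1]^N$, define
$$
g_\xi(x)=Q\big((Nx+\xi_i)\bmod1\big)\quad\text{on cell }i .
$$
For every $\xi$, the variable $g_\xi(X)$ has the law of $\delta$. Set $g_0=g_\xi$, and draw $(T,Y^{(0)},Y^{(1)})$ from either modified model given $\delta=g_\xi(X)$. With $\hat g=0$, $\hat\gamma^Y=0$ and $\hat\gamma^D=1/2$, the resulting triples belong to $\mathcal M$.

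Now draw $\xi$ uniformly. Given covariates that fall in distinct cells, the values $g_\xi(X_i)$ are independent copies of $\delta$. The two mixture laws of the sample therefore agree on this event, so their total variation distance is at most $2n^2/N$.

For any estimate, the two losses sum to at least the distance between the targets. Average over the two mixtures and let $N\to\infty$. ∎

**Proof of Theorem 5.** The upper bound is Theorem 4. For the lower bound, let $k=k(f)$, and let $h$ attain it with coefficients $c_j$. Fix $L$ with $h(L)>h(-L)$, and put
$$
\omega_0=\tfrac18\min_{|t|\le L+1}\Lambda(t).
$$
In Steps 1–3 we may assume $r,s>0$.

*Step 1: a monotone spurious reduced form.* Let $\delta$ have the centered logistic density $\mu$ with scale $\lambda=r/C_q$, where $C_q\ge1$ is chosen so that $\|\delta\|_q\le r$. The logistic density satisfies $|\mu^{(j)}|\le C_j\lambda^{-j}\mu$. So for a constant $c_*>0$, the function
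$$
u=c_*\lambda^k\sum_{j=1}^kc_j\,\mu^{(j)}/\mu
$$
satisfies $|u|\le1$.

Let $H(z)=\mathbb E[u(\delta)\mid Z=z]$, which is continuous and lies in $[-1,1]$. Applying the first equality of (4) to $\alpha(y)=\mu(z-y)$ gives
$$
H(z)=c_*\lambda^k\,\frac{\sum_jc_j\mathbb E\mu^{(j)}(z-\eta)}{\mathbb E\mu(z-\eta)}=c_*\lambda^k\,\frac{\mathbb E[h(\eta)\mu(z-\eta)]}{\mathbb E\mu(z-\eta)}=c_*\lambda^k\,\mathbb E[h(\eta)\mid Z=z].
$$

For $z<z'$, log-concavity of $\mu$ makes $\mu(z'-y)/\mu(z-y)$ nondecreasing in $y$. The law of $\eta$ given $Z=z$ is therefore stochastically increasing in $z$. Since $h$ is nondecreasing, so is $H$.

The functions $f$ and $hf$ are continuous and integrable. Hence $\mathbb E[h(\eta)\mid Z=z]\to h(z)$ for each $z$ as $\lambda\to0$. For small $r$, it follows that
$$
A:=H(L)-H(-L)\ge c\,r^k .
$$

*Step 2: compliance.* Put $\nu(t)=\frac14+\frac1{2A}1\{|t|\le L\}$. The measure $dp=\nu\,dH$ on $\mathbb R$ has mass at most one. Let $T$ be independent of $\delta$, with law $dp$ on $\mathbb R$ and its remaining mass at $+\infty$. Write $p(z)=\mathbb P(T\le z)$.

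We have $\mathbb P(|T|\le L)\ge1/2$, and $\mathbb P(|\delta|\le1)\ge1/2$ for $r\le1/2$. So $\mathbb E\Lambda(T-\delta)\ge2\omega_0$.

*Step 3: outcomes.* Put $\beta=s/5$. In the first model, let $Y^{(0)}=Y^{(1)}$ have mean $\beta u(\delta)$ given $(\delta,T)$. Then $\Theta=\{0\}$, and
$$
\mathbb E[YD\mid Z=z]=\beta H(z)p(z),\qquad \mathbb E[Y(1-D)\mid Z=z]=\beta H(z)\{1-p(z)\}. \tag{8}
$$

In the second model, let $Y^{(d)}$ have mean $m_d(T)$ given $(\delta,T)$. On $\mathbb R$ set
$$
m_1=\beta\Big(H+\frac p\nu\Big),\qquad m_0=\beta\Big(H-\frac{1-p}\nu\Big),
$$
and set $m_0(\infty)=m_1(\infty)=\beta H(\infty)$. Since $1/\nu\le4$, we have $|m_d|\le s$. Since $m_1\ge m_0$, the outcomes can be coupled so that $Y^{(1)}\ge Y^{(0)}$.

The product rule gives
$$
m_1\,dp=\beta\,d(Hp),\qquad m_0\,dp=-\beta\,d\{H(1-p)\}.
$$
Integrate the first identity over $(-\infty,z]$. Integrate the second over $(z,\infty)$ and add the never-takers. Both equations of (8) follow.

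Because $Y$ and $D$ are binary, the two models have the same law of $(Y,D,Z)$. Yet in the second model every finite threshold has
$$
m_1-m_0=\frac\beta\nu\ge\frac{4\beta A}{A+2}\ge\beta A,
$$
so $\Theta\subset[\beta A,2]$. Lemma 3 gives $\mathcal R_n\ge\beta A/2\ge c\,sr^k$.

*Step 4: sampling error.* Take $g_0=\hat g=0$ and $T=0$. Let $Y^{(d)}\in\{-1,1\}$ be independent of $X$, with mean $\vartheta\{d-\mathbb P(\eta\ge0)\}$. Then $\Theta=\{\vartheta\}$. Neither regression depends on $\vartheta$, so the same exact learners serve for every $\vartheta$.

The Kullback–Leibler divergence of the sample law at $\vartheta$ from the law at $0$ is at most $2n\vartheta^2$. Take $\vartheta=1/(2\sqrt n)$. Pinsker's inequality bounds the total variation distance by $1/2$, so $\mathcal R_n\ge\vartheta/4$. ∎

Corollary 2 follows by substitution, since $r^q\le n^{-1/2}$.

**Proof of Theorem 6.** If $w'/f$ were constant, then $w$ would be affine in $F$, and its limits would force $w=0$. So there is a smooth, compactly supported $\chi$ with
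$$
I:=\int\chi f\,(w'/f)'=\int\chi\,\big(w''-w'f'/f\big)\ne0 .
$$
Choose $L$ so that $(-L,L)$ contains the support of $\chi$ and $\int_{-L}^Lw>0$.

Let $\delta=\pm r$ with equal probabilities, and let $T$ be independent and uniform on $[-L,L]$. For $r\le1$, the strength is bounded below by a positive constant. Put
$$
H(z)=\mathbb E[\delta/r\mid Z=z]=\frac{f(z-r)-f(z+r)}{f(z-r)+f(z+r)} .
$$
Uniformly on $[-L,L]$, we have $H=-rf'/f+o(r)$, and $H'$ is bounded.

In both models let $Y^{(0)}$ be a fair sign. Let the conditional mean of $Y^{(1)}$ be $\beta(\delta/r)\chi'(T)$ in the first model and $\beta(H\chi)'(T)$ in the second. Take $\beta$ to be a small constant multiple of $s$, so that these means are at most $s$ in absolute value.

Both models give
$$
\mathbb E[YD\mid Z=z]=\frac{\beta H(z)\chi(z)}{2L},\qquad \mathbb E[Y(1-D)\mid Z=z]=0 .
$$
They therefore have the same law of $(Y,D,Z)$.

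The two targets share a denominator, which lies in $(0,\sup w]$ for small $r$. After multiplication by $2L/\beta$, their numerators are
$$
\int\frac{w(t-r)-w(t+r)}2\,\chi'(t)\,dt=r\int w''\chi+o(r)
$$
and
$$
\int\frac{w(t-r)+w(t+r)}2\,(H\chi)'(t)\,dt=r\int w'\frac{f'}f\chi+o(r).
$$
The difference is $rI+o(r)$, so the targets differ by at least $c\,rs$ for small $r$. Lemma 3 completes the proof. ∎
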